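# Secure Product Sampling with Nearly Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold weight vectors of dimension $n$ and want to draw an index with probability proportional to the product of its two weights. Let $\delta$ be the inner product of the normalized vectors. Choi, Dachman-Soled, Gordon, Liu and Yerukhimovich (TCC 2022) gave a secure protocol with expected communication $O(\log n/\delta)$, showed that linear communication is needed when $\delta\approx 1/n^2$, and left the gap open. We close it. For $n^{-2}\le\delta\le 1/4$, exact product sampling without privacy takes $\Theta(\delta^{-1/2}+\log n)$ bits. Secure product sampling takes $\tilde O(\delta^{-1/2})$ bits, with the same leakage as before. More generally, we give a secure protocol for every monotone rule for combining two weights, and a nearly matching lower bound for every pair of sorted weight vectors with support size at most $n/3$. We also bound the cost of limiting the number of rounds, and obtain a two-party exponential mechanism with quadratically less communication.

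## 1 Introduction

Drawing a random item is a basic step in the analysis of large data sets. When the data is split between two owners, one wants to know how much they must communicate, and how much they must reveal, in order to draw one.

Choi et al. [5] studied this question for parties $P_1,P_2$ holding non-negative vectors $\mathbf w_1,\mathbf w_2$ of dimension $n$. The parties want to output $i\in[n]$ with probability proportional to $f(w_{1,i},w_{2,i})$, for a public rule $f$. We consider the following rules, the first two of which come from [5].

- **$L_p$ sampling:** $f(x,y)=(x+y)^p$.
- **Product sampling:** $f(x,y)=xy$.
- **Monotone sampling:** any non-negative $f$ that is non-decreasing in each argument.

**The gap for product sampling.** Product sampling implements the exponential mechanism [19] for scores that are additive across the parties. Its difficulty depends on

$$\delta:=\frac{\langle \mathbf w_1,\mathbf w_2\rangle}{\|\mathbf w_1\|_1\|\mathbf w_2\|_1}.$$

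The protocol of [5, Theorem 6] leaks $\delta$ and has expected communication $O(\log n/\delta)$. This is sublinear only for $\delta=\omega(\log n/n)$, which excludes even two uniform vectors. The lower bound of [5] applies at $\delta\approx 1/n^2$, and the range in between is posed there as an open problem.

### 1.1 Our Work

Our secure protocols are semi-honest and use oblivious transfer (OT) with polylogarithmic communication. The notation $\tilde O$ hides a fixed polynomial in $\log n$, the security parameter, the bit length of a weight, and the circuit size of $f$. Our lower bounds hold even without privacy.

**Product sampling.** Under the promise $\delta\ge\delta_0$, with $n^{-2}\le\delta_0\le1/4$, the expected communication of exact non-private product sampling is

$$\Theta\big(\delta_0^{-1/2}+\log n\big)$$

(Theorems 4 and 5). Thus sublinear communication is possible exactly when $\delta_0=\omega(1/n^2)$. We also give a secure protocol that needs no promise, leaks only $\delta$, and has expected communication $\tilde O(\delta^{-1/2})$ (Theorem 6).

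**Monotone sampling.** Let $w^\downarrow_{b,r}$ be the $r$-th largest weight of $P_b$. For a monotone rule $f$, define

$$W:=\sum_{i=1}^n f(w_{1,i},w_{2,i}),\qquad K:=\sum_{r=1}^n\min\Big\{1,\ \frac{f(w^\downarrow_{1,r},w^\downarrow_{2,r})}{W}\Big\}.\tag{1}$$

Given a public bound $K\le k_0$, the parties can sample in constant rounds with $\tilde O(k_0)$ communication and no leakage (Theorem 1). Without such a bound, expected communication $\tilde O(K)$ suffices, and the leakage is a single number within a factor two of $K$ (Theorem 2).

These bounds are nearly optimal for every $f$, even if the sorted vectors are public, provided each has at most $n/3$ non-zero entries (Theorem 3). For product sampling, $K\le\delta^{-1/2}$. For $L_p$ sampling, the worst-case cost is $\tilde\Theta(\min\{n,2^p\})$.

**Constant round product sampling.** The constant-round protocol of [5, Section 5] assumes large cosine similarity, such as $\omega(1/\log n)$. It communicates $\tilde O(1/\delta)$ bits and leaks $\delta$ and both $L_2$ norms. Under that assumption we need $\tilde O(1)$ bits and leak nothing (Corollary 2). With no promise, we show that $m$ messages force an overhead of $\Omega(n^{1/m}/m^4)$ over $\delta^{-1/2}$, while $O(m)$ rounds achieve overhead $\tilde O(n^{1/m})$ (Section 4).

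**Two party exponential mechanism.** Our secure product sampler is differentially private without modification (Theorem 8). It has the privacy parameter of [5, Theorem 8] and quadratically smaller dependence on $1/\delta$. It needs no condition on cosine similarity or on the size of the data set.

### 1.2 Technical Overview

**Sampling by rank.** Suppose the better of the two ranks of index $i$ is $r$. By monotonicity, its combined weight is at most $f(w^\downarrow_{1,r},w^\downarrow_{2,r})$. This gives an envelope for rejection sampling: choose a party and a rank, look up the index, and accept with the appropriate probability. After rounding ranks to powers of two, the envelope is described by $O(\log n)$ numbers.

The envelope can be very loose at the top ranks, so we evaluate the first $k$ ranks of each party exactly. For normalized product sampling, the remaining envelope has mass $O(\sum_{r>k}r^{-2})=O(1/k)$. The number of lookups is then $O(k+1/(k\delta))$, which is $O(\delta^{-1/2})$ for $k\approx\delta^{-1/2}$.

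**Stopping securely.** Without a promise, the parties try increasing values of $k$. Stopping at the first success would leak how much weight lies in the top ranks. We therefore keep the time of the first success secret and use it to bias a coin. The overall bias of this coin is a function of the permitted leakage alone, up to negligible error.

**Removing logarithmic factors.** For the exact bound, we use public exponential variables to reduce sampling to finding the intersection of two sets. These sets are unbalanced, by a different amount at each scale of weights. One weighted filtering step reduces both to expected size $O(\delta^{-1/2})$.

### 1.3 Related Work

**Secure sampling.** The closest work is [5], whose model and leakage formulation we use. It also uses rejection sampling and reductions from disjointness. Private sampling appears earlier as a tool for private approximation [13, 14, 23]. Our secret-shared table lookups are those of Naor and Nissim [20]. Turning an unbiased estimator into simulatable coins is an idea of Indyk and Woodruff [13]; see also [18].

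**Aggregation of sorted lists.** The rank envelope is the threshold in the algorithm of Fagin, Lotem and Naor [8], which finds the top items under a monotone rule and is instance optimal in a list-access model. Wu and Wirth [24] apply that algorithm to private selection. We use the threshold as a proposal distribution, and our lower bound holds against arbitrary communication protocols.

**Distributed estimation.** Gopalan et al. [11] show that estimating $\delta$ to additive error $\varepsilon$ costs $\tilde\Theta(\varepsilon^{-2/3})$ bits in large dimension. Andoni, Błasiok and Filtser [1] estimate inner products in symmetric norms. Separating heavy from light coordinates is standard in such problems [9].

Kannan, Vempala and Woodruff [16] bound the worst-case cost of estimating $\sum_i g(w_{1,i}+w_{2,i})$, also for more parties, by how far $g$ is from subadditive; see also [7]. Our Corollary 1 is the analogue for secure sampling. The corresponding parameter is infinite for the product rule.

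**Sparse set intersection.** The filters in Section 3.2 are a weighted form of the protocol of Håstad and Wigderson [12]; see also [3]. Coordinating samples through public random thresholds is standard [2, 6].

## 2 Two-party Monotone Sampling

**Assumptions.** Weights are non-negative $\ell$-bit integers and $n\ge3$. The rule $f$ is monotone, integer valued, not identically zero, and given by a circuit. All sizes are polynomially bounded in the security parameter $\lambda$. The secure protocols assume constant-round semi-honest 1-out-of-$n$ OT with communication polynomial in $\lambda$, $\log n$ and the string length. Such OT is obtained, for example, from [4, 21]. Appendix A gives the remaining definitions.

**Notation.** Let $p_i=f(w_{1,i},w_{2,i})$, so that $W=\sum_i p_i$. When $W>0$, let $\mathcal D_f$ be the distribution $(p_i/W)_i$. Put

$$u_r:=f(w^\downarrow_{1,r},w^\downarrow_{2,r}),\qquad v_r:=u_{2^{\lfloor\log_2 r\rfloor}},\qquad \kappa:=\sum_{r=1}^n\frac{v_r}{v_r+W}.$$

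Both sequences are non-increasing, and $u_r\le v_r\le u_{\lceil r/2\rceil}$. We use $K$ and $\kappa$ only when $W>0$. Finally, let

$$W_0:=\sum_{i=1}^n\big(f(w_{1,i},0)+f(0,w_{2,i})\big),\qquad \rho_f:=\max_{x,y:\,f(x,y)>0}\frac{f(x,y)}{f(x,0)+f(0,y)}\in[\tfrac12,\infty].$$

The value $W_0$ depends only on the sorted vectors. Monotonicity gives $W\ge W_0/2$.

**Ideal functionality.**

> **$\mathcal F_f$: sampling with a leakage function $\mathsf{Leak}$**
>
> 1. Take $\mathbf w_1$ from $P_1$ and $\mathbf w_2$ from $P_2$.
> 2. If $W=0$, give $\perp$ to both parties.
> 3. Otherwise, give both parties the same $i\sim\mathcal D_f$, and give $\mathsf{Leak}(\mathbf w_1,\mathbf w_2)$ to the adversary.

### 2.1 A non-private sampler

Let $\sigma_b(r)$ be the index of the $r$-th largest weight of $P_b$, with ties broken by index. A *slot* is a pair $(b,r)\in\{1,2\}\times[n]$, and it *points to* $\sigma_b(r)$.

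Exactly two slots point to each index. The one with smaller $r$ *owns* the index, with ties going to $b=1$. Set $q(b,r)=p_{\sigma_b(r)}$ if the slot owns its index, and $q(b,r)=0$ otherwise. An index owned by $(b,r)$ has rank at least $r$ in both vectors. Hence

$$q(b,r)\le u_r\le v_r,\qquad \sum_{b,r}q(b,r)=W.\tag{2}$$

**Lemma 1.** *If $W>0$, then $\frac12\le K\le\min\{n,2\rho_f\}$ and $K/2\le\kappa\le2K$. For the product rule,*

$$K\le\delta^{-1/2}\qquad\text{and}\qquad K\le\frac{\|\mathbf w_1\|_2\|\mathbf w_2\|_2}{W}=\frac1{\cos(\mathbf w_1,\mathbf w_2)}.$$

*Proof.* If some $u_r\ge W$, then $K\ge1$. Otherwise $K=\sum_r u_r/W\ge1/2$ by (2). Clearly $K\le n$. If $\rho_f$ is finite, then $\sum_r u_r\le\rho_fW_0\le2\rho_fW$.

The bounds on $\kappa$ follow from $u_r\le v_r\le u_{\lceil r/2\rceil}$ and

$$\tfrac12\min\{1,z\}\le \frac z{1+z}\le\min\{1,z\}\qquad(z\ge0).\tag{3}$$

For the product rule, bound $\min\{1,z\}$ in (1) by $\sqrt z$ and by $z$, respectively, and apply Cauchy–Schwarz. ∎

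**Trials.** Fix a *budget* $k\in[n]$. Slots with $r\le k$ form the *head*, and the others form the *tail*. Let

$$H:=\sum_{b}\sum_{r\le k}q(b,r),\qquad Z:=H+2\sum_{r>k}v_r.$$

By (2), $H\le W\le Z$. A *trial* makes one of the following choices.

- With probability $H/Z$, it selects the head and succeeds.
- With probability $v_r/Z$, it selects the tail slot $(b,r)$, and then succeeds with probability $q(b,r)/v_r$.

If $Z=0$, the trial fails. In particular, every trial fails when $W=0$.

A *batch* is a sequence of independent trials. Its *candidate* $i^*$ is determined by its first successful trial. If that trial selected a tail slot, $i^*$ is the index to which the slot points. If it selected the head, we draw an independent head slot with probability $q(b,r)/H$ and take its index. If no trial succeeds, $i^*=\perp$.

**Lemma 2.** *Suppose $W>0$.*

1. *Each trial succeeds with probability $W/Z$. Conditioned on any pattern of successes and failures containing a success, $i^*\sim\mathcal D_f$.*
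2. *If $k=n$, then $Z=W$. If $k\ge2\kappa$, then $Z\le3kW$.*
3. *Let $T$ be the position of the first success in an unending sequence of trials. For every $\alpha\ge0$,*
$$\mathbb E\big[(1+\alpha/Z)^{-T}\big]=\frac W{W+\alpha}.$$

*Proof.* Including the independent head draw, a trial succeeds with slot $(b,r)$ with probability $q(b,r)/Z$. Each index has one owner and the trials are independent, which proves part 1.

If $k=n$, then $Z=H=W$. Suppose $2\kappa\le k<n$. By (3), $\sum_r\min\{1,v_r/W\}\le k$. Since $v$ is non-increasing, this forces $v_{k+1}<W$. Hence $\sum_{r>k}v_r\le kW$ and $Z\le(1+2k)W$.

For part 3, $T$ is geometric with parameter $\theta=W/Z$, so $\mathbb E[z^T]=\theta z/(1-(1-\theta)z)$. Substitute $z=Z/(Z+\alpha)$. ∎

### 2.2 Secure sampling under a promise

We use generic two-party computation $\mathcal F_{\mathsf{2PC}}$ and the following functionality. Both are realized from OT in Appendix A. All sharings are XOR sharings with fresh randomness.

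> **$\mathcal F_{\mathsf{lookup}}$: lookup at a shared position**
>
> One party supplies a table, and both supply shares of a position. They receive shares of the entry at that position.

To *probe* a shared slot $(b,r)$, the parties look up $r$ in both $\sigma_1$ and $\sigma_2$, and use $\mathcal F_{\mathsf{2PC}}$ to obtain shares of $i=\sigma_b(r)$. They then look up $(w_{c,i},\sigma_c^{-1}(i))$ for $c=1,2$, and use $\mathcal F_{\mathsf{2PC}}$ to obtain shares of $(i,q(b,r))$.

> **Protocol 1: A secret-shared batch with budget $k$**
>
> 1. Probe all $2k$ head slots in parallel.
> 2. Give $\mathcal F_{\mathsf{2PC}}$ the resulting shares and each party's weights at ranks $1,2,4,\dots$. It computes $Z$ and the distinct values $v_r$, draws one head slot with probability $q/H$, and makes the selection for each trial. All results are shared.
> 3. Probe the slot selected by each trial, in parallel.
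> 4. Use $\mathcal F_{\mathsf{2PC}}$ to decide which trials succeed and to determine $i^*$. Share the success pattern and $i^*$.
>
> A dummy slot is used when a trial selects the head, or when a draw has total weight zero.

**Lemma 3.** *With $N$ trials, Protocol 1 takes constant rounds and $\tilde O(k+N)$ communication. In the hybrid model, each party receives only uniform strings of public lengths, independent of the shared values.*

*Proof.* There are $2k+N$ probes, each of cost $\tilde O(1)$. The single head draw is a scan of size $\tilde O(k)$. The tail consists of $O(\log n)$ public blocks on which $v_r$ is constant. A trial selects the head or a block, and then a uniform slot in that block, using a circuit of size $\tilde O(1)$. Step 4 is a scan of size $\tilde O(N)$. Every output is freshly shared. ∎

**Theorem 1.** *Let $k_0\ge1$ be public. On inputs with $W=0$ or $K\le k_0$, the functionality $\mathcal F_f$ can be securely realized with no leakage, in constant rounds, with communication $\tilde O(\min\{n,k_0\})$.*

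*Proof.* Run Protocol 1 with $k=\min\{n,\lceil4k_0\rceil\}$ and $3k\lambda$ trials, and let the last call to $\mathcal F_{\mathsf{2PC}}$ reveal $i^*$ instead of sharing it. If $W=0$, the output is $\perp$.

Otherwise, Lemmas 1 and 2 show that all trials fail with probability at most $(1-1/(3k))^{3k\lambda}\le e^{-\lambda}$. Conditioned on a success, the output has law $\mathcal D_f$. By Lemma 3, the simulator need only supply uniform strings followed by the ideal output. ∎

### 2.3 Secure sampling without a promise

Fix an integer $d\ge2$ and let $R=\lceil\log_d n\rceil$.

> **Protocol 2: Sampling in stages**
>
> 1. For $j=0,\dots,R-1$:
>    - Run Protocol 1 with budget $k=d^j$ and a public number $\tilde O(k)$ of trials.
>    - Evaluate a *stopping rule* in $\mathcal F_{\mathsf{2PC}}$ and reveal its decision. If it says stop, also reveal $i^*$ and halt.
> 2. In stage $R$, run one trial with budget $n$ and reveal $i^*$.

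A stopping rule is a circuit of size $\tilde O(k)$. It may use the success pattern, values determined by the inputs, and fresh coins. It never stops if all trials fail.

**Lemma 4.** *Suppose that, for $W>0$, the probability of stopping in stage $j<R$, given that this stage is reached, is negligibly close to a number $h_j$ efficiently computable from $\mathsf{Leak}$. Define $J\in\{0,\dots,R\}$ by*

$$\Pr[J\ge j]=\prod_{l<j}(1-h_l).$$

*Then Protocol 2 securely realizes $\mathcal F_f$ with this leakage, using $O(R)$ rounds and $\tilde O(n)$ communication in the worst case. For $W>0$, a party's view can be simulated from its input, $J$, and an independent $i\sim\mathcal D_f$, and the expected communication is $\tilde O(\sum_j d^j\Pr[J\ge j])$.*

*Proof.* If $W=0$, the protocol reaches stage $R$ and outputs $\perp$. The simulator recognizes this case from the output.

If $W>0$, stage $R$ always succeeds. By Lemma 2(1), the output has law $\mathcal D_f$ conditioned on any stopping stage. The law of that stage is negligibly close to the law of $J$. By Lemma 3, the rest of the view consists of uniform strings whose lengths are determined by the stage. This gives the simulator.

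Stage $j$ costs $\tilde O(\min\{d^j,n\})$, and these costs sum to $\tilde O(n)$. The negligible change in the law of the stopping stage therefore changes the expected cost negligibly. ∎

**Theorem 2.** *For every monotone $f$ and integer $d\ge2$, the functionality $\mathcal F_f$ with $\mathsf{Leak}=\kappa$ can be securely realized on all inputs in $O(\lceil\log_d n\rceil)$ rounds. When $W>0$, the expected communication is $\tilde O(dK)$.*

The stopping rule and its analysis appear in Appendix B.1.

### 2.4 Impossibility of sampling with less communication

We use the lower bound for unique disjointness.

**Fact 1 ([15, 22]).** *There is a constant $c_0>0$ with the following property. Any public-coin protocol that decides whether $X,Y\subseteq[g]$ intersect, with error at most $1/3$, uses at least $c_0g$ bits in the worst case. This holds even under the promise $|X\cap Y|\le1$.*

Let $h=\lfloor n/3\rfloor$. Fix non-increasing weight vectors $\mathbf x,\mathbf y$ that vanish after position $h$, and a positive threshold $t\ge W_0/2$. Smaller thresholds would add no inputs, because $W\ge W_0/2$ always holds.

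Let $\mathcal C(\mathbf x,\mathbf y,t)$ consist of the input pairs that sort to $(\mathbf x,\mathbf y)$ and have $W\ge t$. Put

$$K_t:=\sum_r\min\{1,f(x_r,y_r)/t\}.$$

Every member of this class has $K\le K_t$. Theorem 2 with $d=2$ therefore samples on the class at expected cost $\tilde O(K_t)$, without knowing $\mathbf x$, $\mathbf y$ or $t$. A protocol designed for the class cannot do substantially better.

**Theorem 3.** *Suppose a protocol samples with error at most $1/10$ and expected communication at most $C$ on every member of $\mathcal C(\mathbf x,\mathbf y,t)$. Then $C+1=\Omega(K_t)$, with an absolute constant.*

*Proof.* Ranks beyond $h$ contribute at most $1$ to $K_t$, since $nf(0,0)\le W_0/2\le t$. Scan ranks $1,\dots,h$, closing a group whenever its sum of $\min\{1,u_r/t\}$ reaches $20$. Each closed group has sum less than $21$, and the remainder has sum less than $20$. We obtain disjoint groups $G_1,\dots,G_g$ with

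$$g\ge K_t/21-1,\qquad \sum_{r\in G_j}u_r\ge20t\ge10W_0.$$

If $g=0$, there is nothing to prove. Otherwise, let the parties hold $X,Y\subseteq[g]$, and identify $3h$ of the coordinates with $[h]\times\{0,1,2\}$.

- $P_1$ puts $x_r$ at $(r,0)$ if $r\in\bigcup_{j\in X}G_j$, and at $(r,1)$ otherwise.
- $P_2$ puts $y_r$ at $(r,0)$ if $r\in\bigcup_{j\in Y}G_j$, and at $(r,2)$ otherwise.

All other weights are zero. The parties run the sampler, answering "disjoint" if it needs more than $10C$ bits. If the output of $P_1$ is $(r,0)$ with $r\in G_j$ and $j\in X$, it sends $j$. Otherwise it sends $0$. They answer "intersecting" exactly when $P_2$ confirms that the number sent lies in $Y$.

This answer is always right for disjoint sets. If the sets intersect, then $W\ge20t$, so the input belongs to the class. Call $(r,0)$ *good* if $r\in G_j$ for some $j\in X\cap Y$. Good coordinates have total combined weight at least $10W_0$. At every other coordinate one party has weight zero, so those coordinates have total combined weight at most $W_0$.

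A correct sample is thus good with probability at least $10/11$. By Markov's inequality, the total error is at most $1/11+1/10+1/10<1/3$. Fact 1 gives $10C+O(\log(g+1))\ge c_0g$, as required. ∎

**Corollary 1.** *On unrestricted inputs, $\mathcal F_f$ can be securely realized in constant rounds with no leakage and communication $\tilde O(\min\{n,\rho_f\})$. Every protocol with error at most $1/10$ and expected communication at most $C$ on all inputs has $C+1=\Omega(\min\{n,\rho_f\})$.*

*Proof.* The upper bound follows from Theorem 1 and Lemma 1. For the lower bound, let $(x,y)$ attain $\rho_f$. Take $\mathbf x$ and $\mathbf y$ to consist of $h$ copies of $x$ and $y$, respectively, followed by zeros. Set

$$t=\max\{f(x,y),\ n(f(x,0)+f(0,y))\}\ge W_0.$$

Then $K_t\ge h\min\{1,\rho_f/n\}$, and Theorem 3 applies. ∎

For $L_p$ sampling with integer $p\ge1$, convexity gives $\rho_f=2^{p-1}$. The exponential dependence on $p$ in [5] is therefore necessary until the cost reaches order $n$.

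## 3 Two-party Product Sampling

From now on $f(x,y)=xy$. We write $\mathcal F_{\mathsf{prod}}$ for the functionality and $A=\|\mathbf w_1\|_1\|\mathbf w_2\|_1$, so that $\delta=W/A$.

### 3.1 Impossibility below the square-root bound

The first part of the next theorem is essentially the disjointness bound of [5], applied in a smaller dimension.

**Theorem 4.** *Let $n^{-2}\le\delta_0\le1/4$. Suppose a protocol has expected communication at most $C$ on every input with $\delta\ge\delta_0$.*

1. *If it samples with error at most $1/10$ on these inputs, then $C+1=\Omega(\delta_0^{-1/2})$.*
2. *If it samples exactly on these inputs, then also $C+1=\Omega(\log n)$.*

*Proof.* For part 1, let $s=\min\{\lfloor n/3\rfloor,\lfloor\delta_0^{-1/2}\rfloor\}$. Apply Theorem 3 with $t=1$ and with $\mathbf x=\mathbf y$ consisting of $s$ ones followed by zeros. Here $W_0=0$ and $K_t=s$, and every member of the class has $\delta\ge s^{-2}\ge\delta_0$.

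For part 2 and $i,j<n$, let input $(i,j)$ consist of the indicator vectors of $\{i,n\}$ and $\{j,n\}$. All these inputs have $\delta\ge1/4$. If $i\ne j$, the output is almost surely $n$. On input $(i,i)$, the output is $i$ with probability $1/2$. By Markov's inequality, the protocol outputs $i$ within $4C$ bits with probability at least $1/4$.

We can therefore fix all coins so that the last event holds for at least $(n-1)/4$ values of $i$, while every input with $i\ne j$ yields $n$. These values of $i$ have distinct transcripts. Indeed, a transcript shared by $(i,i)$ and $(j,j)$ also occurs on $(i,j)$, where $P_1$ would then output $i$. Hence $2^{4C+1}\ge(n-1)/4$. ∎

### 3.2 A non-private protocol with optimal communication

This subsection allows public coins and unbounded local computation. Let $\mathbf a,\mathbf b$ be the inputs normalized to sum to $1$. Round each positive entry up to a power of two to obtain $\hat{\mathbf a},\hat{\mathbf b}$. The rounded vectors have entries at most $1$ and sums at most $2$. Their inner product $\hat\delta$ lies in $[\delta,4\delta]$.

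**Filters.** Suppose each element $z$ of a universe has a public cost $c(z)\ge1$. Fresh public coins specify independent random sets $U_1,U_2,\dots$, each containing every $z$ independently with probability $2^{-c(z)}$. A party holding a finite set $S$ *sends a filter* by naming the first $U_t$ that contains $S$. The receiver intersects its own set with $U_t$.

Elements of $S$ always survive, and any other element survives with probability $2^{-c(z)}$. The index $t$ has mean $2^{\sum_{z\in S}c(z)}$. Using a prefix-free code of length at most $2\log_2t+1$, Jensen's inequality bounds the expected message length by $1+2\sum_{z\in S}c(z)$.

> **Protocol 3: Exact product sampling**
>
> For $j=0,1,2,\dots$, put $s=2^j$, $x_i=s\hat a_i$ and $y_i=s\hat b_i$, and do the following.
>
> 1. Draw fresh public independent exponential variables $E_i$ of mean $1$. Define $I=\{i:E_i\le x_iy_i\}$.
> 2. With $l$ ranging over integers at most $j$, the parties form
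> $$S_1=\{(i,l):x_i=2^l,\ E_i\le4^l\},\qquad S_2=\{(i,l):E_i\le2^ly_i\}.$$
> 3. $P_1$ sends a filter with costs $c(i,l)=1+2\max\{l,0\}$.
> 4. Repeat $2j$ times: $P_2$ and then $P_1$ send filters for their current sets, with all costs equal to $1$.
> 5. For each of its remaining pairs, $P_1$ sends $i$ in binary and $\log_2(1/\hat a_i)$ in unary. $P_2$ says whether $i\in I$, and if so sends $\log_2(1/\hat b_i)$ in unary.
> 6. Repeat steps 2–5 with the roles exchanged.
> 7. If $I$ is empty, go to the next $j$. Otherwise let $i\in I$ minimize $E_i/(x_iy_i)$. The parties announce independent coins with heads probabilities $a_i/\hat a_i$ and $b_i/\hat b_i$. If both are heads, output $i$. Otherwise restart from $j=0$.

**Theorem 5.** *On every input with $\delta>0$, Protocol 3 samples exactly from the product distribution, with expected communication $O(\delta^{-1/2}+\log n)$.*

*Proof.* **Correctness.** A pair $(i,l)\in S_1$ belongs to $S_2$ exactly when $i\in I$. Such common pairs survive every filter. If $i\in I$ and $x_i\ge y_i$, then $E_i\le x_i^2$, so $i$ occurs in a common pair. Step 6 handles $y_i\ge x_i$. Both parties thus learn $I$, together with $x_i,y_i$ for all $i\in I$.

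Put $z_j=\sum_i x_iy_i=4^j\hat\delta$. The minimum of the variables $E_i/(x_iy_i)$ is exponential with rate $z_j$. Independently of its value, it is attained at $i$ with probability $\hat a_i\hat b_i/\hat\delta$. The set $I$ is non-empty exactly when this minimum is at most $1$.

Call the execution up to an output or restart an *attempt*. An attempt outputs $i$ with probability $a_ib_i/\hat\delta$. The final output therefore has the right law, and the expected number of attempts is $\hat\delta/\delta\le4$.

**Cost of a stage.** By symmetry, it suffices to count steps 2–5. We use $\Pr[E_i\le z]\le\min\{1,z\}$. For $x=2^l$,

$$\min\{1,x^2\}\,(1+2\max\{l,0\})\le2x.$$

Since $\sum_i x_i\le2s$, step 3 costs $O(s)$ bits in expectation. Also, $\mathbb E|S_1|\le\sum_i x_i\le2s$.

At level $l$, the expected number of pairs in $S_2$ is at most $2^{l+1}s$. The expected number of pairs of $S_2\setminus S_1$ surviving step 3 is therefore at most

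$$\sum_{l\in\mathbb Z}2^{l+1}s\cdot2^{-1-2\max\{l,0\}}=s\sum_{l\in\mathbb Z}2^{-|l|}=3s.$$

Each repetition in step 4 halves the expected number of non-common pairs on both sides. The expected number of common pairs is at most $\mathbb E|I|\le z_j$. Step 4 thus costs $O(s+jz_j)$.

Let $\Lambda=\log_2(n/\delta)$. In step 5, index $i$ appears in a common pair with probability at most $s^2\hat a_i\hat b_i$, and then costs $O(\log n+\log(1/(\hat a_i\hat b_i)))$ bits. It appears in a non-common pair with probability at most $x_i4^{-j}=\hat a_i/s$, and then costs $O(\log n+\log(1/\hat a_i))$ bits.

For non-negative numbers $\theta_1,\dots,\theta_n$ with sum $\theta>0$, concavity gives $\sum_i\theta_i\log(1/\theta_i)\le\theta\log(n/\theta)$. Applying this to $(\hat a_i\hat b_i)_i$ and to $(\hat a_i)_i$, step 5 costs $O(1+(z_j+2^{-j})\Lambda)$.

**Total cost.** Since $j\le s=\sqrt{z_j/\hat\delta}$, the expected cost of stage $j$, given that it is reached, is

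$$O\Big(\hat\delta^{-1/2}\big(z_j^{1/2}+z_j^{3/2}\big)+\Lambda\big(z_j+2^{-j}\big)\Big).$$

An attempt reaches stage $j\ge1$ with probability at most $e^{-z_{j-1}}=e^{-z_j/4}$. As $z_0\le4$, the bound $e^{1-z_j/4}$ holds for all $j\ge0$.

The $z_j$ form a geometric sequence of ratio $4$. Thus $\sum_j z_j^ce^{-z_j/4}$ is bounded by an absolute constant for $c\in\{\frac12,1,\frac32\}$. An attempt costs $O(\delta^{-1/2}+\Lambda)=O(\delta^{-1/2}+\log n)$ in expectation. Attempts are independent, so the total expected cost is at most four times this. ∎

### 3.3 Secure product sampling that leaks only the inner product

We run Protocol 2 with the following rule.

> **Protocol 4: Stopping rule for product sampling**
>
> At budget $k$, use $N=9k\lambda$ trials. The parties also give their $L_1$ norms to $\mathcal F_{\mathsf{2PC}}$, which sets $\alpha=A/k^2$.
>
> 1. If no trial succeeds, continue.
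> 2. Otherwise let $T$ be the position of the first success, and stop with probability $(1-d^{-2})(1+\alpha/Z)^{-T}$.

**Theorem 6.** *For every integer $d\ge2$, this protocol securely realizes $\mathcal F_{\mathsf{prod}}$ on all inputs with $\mathsf{Leak}=\delta$, in $O(\lceil\log_d n\rceil)$ rounds. When $\delta>0$, its expected communication is*

$$\tilde O\big(\min\{n,\ d\,\delta^{-1/2}\}\big).$$

*Proof.* **Security.** Suppose $W>0$. Since $w^\downarrow_{b,r}\le\|\mathbf w_b\|_1/r$, we have $v_r\le4A/r^2$. Hence

$$Z-W\le2\sum_{r>k}v_r\le8A/k=8k\alpha.$$

Extend the batch to an unending sequence of trials. The contribution of first successes after position $N$ is

$$\mathbb E\big[(1+\alpha/Z)^{-T}\mathbf 1_{T>N}\big]\le\Big(\frac{Z-W}{Z+\alpha}\Big)^N\le\Big(\frac{8k}{8k+1}\Big)^N\le e^{-\lambda}.$$

Put $\xi_j=\delta d^{2j}$ for $j\ge-1$. By Lemma 2(3), the stopping probability in stage $j<R$ is within $e^{-\lambda}$ of

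$$h_j=(1-d^{-2})\frac W{W+\alpha}=(1-d^{-2})\frac{\xi_j}{1+\xi_j}.\tag{4}$$

This depends on the inputs only through $\delta$, so Lemma 4 applies.

**Performance.** We have $1-h_j=(1+\xi_{j-1})/(1+\xi_j)$. The product telescopes:

$$\Pr[J\ge j]=\frac{1+\xi_{-1}}{1+\xi_{j-1}}\le\frac{2}{\delta d^{2j-2}}\qquad(0\le j\le R).\tag{5}$$

Let $j_0\ge0$ be least with $d^{j_0}\ge\delta^{-1/2}$. Then

$$\sum_jd^j\Pr[J\ge j]\le2d^{j_0}+\frac2\delta\sum_{j>j_0}d^{2-j}\le6d\,\delta^{-1/2}.$$

Lemma 4 now gives both communication bounds. ∎

## 4 Product Sampling in Constant Rounds

**With a promise.** Theorem 1 and Lemma 1 immediately give the following.

**Corollary 2.** *The functionality $\mathcal F_{\mathsf{prod}}$ can be securely realized in constant rounds and with no leakage:*

1. *with communication $\tilde O(\delta_0^{-1/2})$, under a public promise $\delta\ge\delta_0>0$;*
2. *with communication $\tilde O(1/c)$, under a public promise $\cos(\mathbf w_1,\mathbf w_2)\ge c>0$.*

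**Without a promise.** Taking $d=\lceil n^{1/m}\rceil$ in Theorem 6 gives $O(m)$ rounds and expected communication $\tilde O(n^{1/m}\delta^{-1/2})$. An overhead of this form is unavoidable.

**Theorem 7.** *Let $C\ge1$. Suppose a protocol with at most $m$ messages samples with error at most $1/10$ and expected communication at most $C\delta^{-1/2}$ on every input with weights in $\{0,\dots,n\}$ and $\delta>0$. Then $C=\Omega(n^{1/m}/m^4)$.*

The proof appears in Appendix B.2.

## 5 Two-party Exponential Mechanism

Suppose $P_b$ derives positive weights from a data set $D_b$. Call the weights *$\epsilon$-stable* if changing one row of $D_b$ multiplies each weight by a factor in $[e^{-\epsilon/2},e^{\epsilon/2}]$.

The motivating example is $w_{b,i}\propto\exp(\epsilon\,\mathsf{score}_i(D_b)/(2\Delta))$, for scores of sensitivity $\Delta$. Product sampling is then the exponential mechanism for $\mathsf{score}_i(D_1)+\mathsf{score}_i(D_2)$. In the theorem, stability refers to the finite-precision weights actually supplied.

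**Theorem 8.** *For $\epsilon$-stable weights, the protocol of Theorem 6 is computationally $(2\epsilon,\mathsf{negl}(\lambda))$-differentially private. With $d=2$, its expected communication is $\tilde O(\min\{n,\delta^{-1/2}\})$.*

*Proof.* By Lemma 4, a party's view can be simulated from its own input and the independent pair $(i,J)$. Change one row of the other party's data. Each of $p_i$, $W$ and $A$ changes by a factor within $e^{\pm\epsilon/2}$. Hence $p_i/W$ and $\delta$ each change by a factor within $e^{\pm\epsilon}$.

By (4) and (5),

$$\frac{\partial\ln h_j}{\partial\ln\delta}=\frac1{1+\xi_j}\in[0,1],\qquad \frac{\partial\ln\Pr[J\ge j]}{\partial\ln\delta}=\frac{\xi_{-1}}{1+\xi_{-1}}-\frac{\xi_{j-1}}{1+\xi_{j-1}}\in[-1,0].$$

For $j<R$ we have $\Pr[J=j]=h_j\Pr[J\ge j]$, and $\Pr[J=R]=\Pr[J\ge R]$. Thus $\ln\Pr[J=j]$ is $1$-Lipschitz in $\ln\delta$ for every $j$.

The probability of each pair $(i,j)$ therefore changes by a factor at most $e^{2\epsilon}$. The simulator is post-processing, and its error is negligible. ∎

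## A Definitions

**Communication model.** The lower bounds allow public and private coins and unbounded computation. The parties alternate self-delimiting messages. Their strategies are extended arbitrarily to histories that cannot arise under a promise. A protocol *samples with error $\eta$* if its pair of outputs is within total variation distance $\eta$ of $(i,i)$, where $i\sim\mathcal D_f$. It is *exact* if $\eta=0$.

**Security.** We use standard semi-honest simulation and composition [10]. The corrupted party's simulated view, jointly with the ideal output, must be computationally indistinguishable from its real view and the real output. Under a promise, this is required for inputs satisfying the promise.

A protocol is computationally $(\epsilon,\mathsf{negl})$-differentially private if, for every efficient test on one party's view, changing one row of the other party's data raises the acceptance probability from $P$ to at most $e^\epsilon P+\mathsf{negl}(\lambda)$.

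**Realizing the functionalities.** Given OT, Yao's protocol realizes $\mathcal F_{\mathsf{2PC}}$ in constant rounds, with communication $\mathrm{poly}(\lambda)$ times the circuit size [17]. A randomized circuit takes as its coins the XOR of random strings supplied by the two parties.

To realize $\mathcal F_{\mathsf{lookup}}$ as in [20], pad the table $\mathsf{Tab}$ to a power-of-two length. Let $z_1$ be the owner's share of the position and $z_2$ the other share. The owner picks a uniform output share $\pi$ and offers the table $z\mapsto\mathsf{Tab}[z\oplus z_1]\oplus\pi$ to an OT. The other party selects $z_2$. In the OT-hybrid model, each party sees only its own input and output.

**Precision.** Inside circuits, each random choice is made to statistical error $2^{-\lambda}$. Powers are evaluated by repeated squaring with $\tilde O(1)$ bits of precision. There are polynomially many choices, so the total error is negligible. The proofs analyze the exact choices.

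## B Proofs

### B.1 Proof of Theorem 2

**The stopping rule.** At budget $k$, put $N=3k\lambda$ and $M=24\lambda^2$. Use $M$ groups of $N$ trials each. For $Z>0$, define

$$\phi(t):=\sum_{r=1}^n\Big(1-(1+v_r/Z)^{-t}\Big).$$

There are $O(\log n)$ distinct summands, so $\phi$ has a circuit of size $\tilde O(1)$. Each summand is at most $\min\{1,tv_r/Z\}$. Hence $\phi(t)\le k+t/2\le N$ for $t\le N$.

A group with no success *vetoes*. A group whose first success is at position $T$ vetoes with probability $\phi(T)/N$. The rule stops exactly when no group vetoes.

**Security.** Suppose $W>0$, and let $\beta$ be the veto probability of one group. We show that the stopping probability $(1-\beta)^M$ is negligibly close to

$$h_j:=\big(\max\{0,1-\kappa/N\}\big)^M.$$

Extend a group to an unending sequence of trials. Lemma 2(3) gives $\mathbb E\,\phi(T)=\kappa$.

*Case $\kappa\le k/2$.* By Lemma 2(2), $\Pr[T>N]\le e^{-\lambda}$. Since $0\le\phi\le n$,

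$$|\beta-\kappa/N|=\big|\mathbb E\big[(1-\phi(T)/N)\mathbf 1_{T>N}\big]\big|\le ne^{-\lambda}.$$

The stopping probability is therefore within $Mne^{-\lambda}$ of $h_j$.

*Case $\kappa>k/2$.* By a union bound, $T\ge Z/(2W)$ with probability at least $1/2$. On this event, Bernoulli's inequality gives

$$\phi(T)\ge\sum_r\frac{v_r}{v_r+Z/T}\ge\sum_r\frac{v_r}{v_r+2W}\ge\frac\kappa2>\frac k4.$$

The group then vetoes with probability at least $k/(4N)=1/(12\lambda)$, whether or not $T\le N$. Thus $\beta\ge1/(24\lambda)$ and $(1-\beta)^M\le e^{-\lambda}$. Also $h_j\le e^{-M\kappa/N}\le e^{-4\lambda}$. Both probabilities are negligible.

Lemma 4 now gives security with leakage $\kappa$.

**Performance.** Let $\mu=8\lambda\kappa$, which is at least $2$ by Lemma 1. Then $1-h_j\le M\kappa/N=\mu/d^j$. Let $j_0$ be least with $d^{j_0}\ge2\mu$. For $j_0<j\le R$,

$$d^j\Pr[J\ge j]\le d\mu\Pr[J\ge j-1]\le d\mu\,2^{-(j-1-j_0)}.$$

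The terms with $j\le j_0$ sum to at most $2d^{j_0}\le4d\mu$. Hence $\sum_jd^j\Pr[J\ge j]\le6d\mu=O(d\lambda K)$. ∎

### B.2 Proof of Theorem 7

For $z\in\{0,1\}$, let $\mu_s^z$ be uniform on pairs of $s$-subsets of $[3s]$ whose intersection has size $z$.

**Lemma 5.** *There is a constant $c_1\in(0,1]$ such that any protocol whose acceptance probabilities under $\mu_s^0$ and $\mu_s^1$ differ by at least $\gamma$ uses at least $c_1\gamma^2s$ bits in the worst case.*

*Proof.* Given $X,Y\subseteq[s]$ with $|X\cap Y|\le1$, form the sets

$$(X\times\{0\})\cup(([s]\setminus X)\times\{1\}),\qquad (Y\times\{0\})\cup(([s]\setminus Y)\times\{2\}).$$

A public random permutation of the $3s$ points turns this pair into a sample from $\mu_s^{|X\cap Y|}$. Running the protocol on $O(\gamma^{-2})$ independent permutations decides disjointness with error at most $1/3$. Apply Fact 1. ∎

**Parameters.** Put $\gamma=1/(20(m+1))$ and $L_0=0$. For $j=1,\dots,m+1$, let $s_j$ be the least power of two greater than $(L_{j-1}+m+4)/(c_1\gamma^2)$, and put $L_j=C(m+1)s_j/\gamma$.

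The $s_j$ are increasing, with $s_1=O(m^3)$ and $s_{j+1}=O(Cm^4s_j)$. Hence $3\sum_j s_j\le(c_2Cm^4)^m$ for an absolute constant $c_2$. It suffices to derive a contradiction from $3\sum_js_j\le n$.

**Inputs.** Take disjoint blocks of sizes $3s_1,\dots,3s_{m+1}$. In block $j$, each party holds an $s_j$-subset and gives each of its elements weight $s_{m+1}/s_j$. All other weights are zero.

Under $\nu_0$, the blocks are independent and block $j$ has law $\mu^0_{s_j}$. Under $\nu_j$, block $j$ instead has law $\mu^1_{s_j}$. An input from $\nu_j$ has $\delta^{-1/2}=(m+1)s_j$. We assume nothing about the sampler's correctness or cost under $\nu_0$.

The blocks other than $j$ can be generated from public coins. Lemma 5 therefore implies:

$$\text{A test using at most }L_{j-1}+m+4\text{ bits distinguishes }\nu_0\text{ from }\nu_j\text{ with advantage less than }\gamma.\tag{6}$$

**Messages must be short.** For $j\le m$, let $F_j$ be the event that $j$ is the least number for which the first $j$ messages have total length greater than $L_j$.

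The parties can test $F_j$ with at most $L_{j-1}+j$ bits. Before each message, its sender announces whether it would exceed the corresponding limit. They halt at the first violation or at the $j$-th announcement.

By Markov's inequality, $\Pr_{\nu_j}[F_j]\le C(m+1)s_j/L_j=\gamma$. By (6), $\Pr_{\nu_0}[F_j]\le2\gamma$. The event $F=\bigcup_{j\le m}F_j$ can be tested in the same way with $L_m+m$ bits. A second use of (6) gives

$$\Pr_{\nu_{m+1}}[F]\le(2m+1)\gamma\le1/10.$$

**The contradiction.** Run the sampler with these announcements, and reject if $F$ occurs. Otherwise, accept exactly when each party's output lies in its own support and the outputs agree under a fresh public random two-bit hash. This test uses at most $L_m+m+4$ bits.

Under $\nu_{m+1}$, it accepts with probability at least $4/5$. Under $\nu_0$ the supports are disjoint, so it accepts with probability at most $1/4$. This contradicts (6). ∎
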